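# Tomography of doubly stochastic channels with reverse queries: optimal bounds at fixed Kraus rank and small error

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider channels from dimension $d_1$ to dimension $d_2$ that have at most $r$ Kraus operators and map the maximally mixed state to the maximally mixed state. The rescaled adjoint of such a channel is again a channel, called its reverse. Let
$$\kappa=rd_1d_2-d_1^2-d_2^2+\gcd(d_1,d_2)^2 .$$
Fix $r\ge2$, take large dimensions with $\kappa\ge0$ and $1/r<d_1/d_2<r$, and let $\varepsilon$ be small enough in terms of $d_1,d_2,r$. We show that tomography to diamond norm error $\varepsilon$ takes $\Theta_r((\kappa+1)/\varepsilon^2)$ queries to the channel and its reverse. Without the reverse it takes $\Theta_r(d_1d_2/\varepsilon^2)$.

For $d_1=d_2=d$, we prove a lower bound $\Omega(rd^2/\varepsilon^2)$ with universal constants, for all $2\le r\le d^2$ and all $\varepsilon$ below a universal constant. The lower bound of Chen, Zhang and Yu therefore survives reverse queries when the dimensions are equal, but not throughout the away-from-boundary regime. At Kraus rank two, large $d$ and small error, maps from dimension $d$ to $d$ cost $\Theta(d^2/\varepsilon^2)$ queries, while maps from $d$ to $d+1$ cost $\Theta(1/\varepsilon^2)$.

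## 1 Introduction

Quantum channel tomography asks for a classical description of a black-box channel $\mathcal E$, accurate to $\varepsilon$ in diamond norm. We study how its cost changes when the black box can also be run backwards.

With forward queries the cost is now known. Let $\mathcal E$ have input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$. Mele and Bittel [MB25] and Chen, Yu and Zhang [CYZ25] gave algorithms using $O(rd_1d_2/\varepsilon^2)$ queries. In the away-from-boundary regime $rd_2\ge2d_1$, Oufkir and Girardi [OG26] matched this up to a logarithm, and Chen, Zhang and Yu [CZY26] removed the logarithm. The lower bound was later extended to all nontrivial parameters with $rd_2>d_1$ [CGO+26, CO26]. On the boundary $rd_2=d_1$, the cost is $\Theta(rd_1d_2/\varepsilon)$ [CGO+26, HLY26].

For unitary channels, the lower bound $\Omega(d^2/\varepsilon)$ of Haah, Kothari, O'Donnell and Tang [HKOT23] also holds against queries to the inverse. We ask whether the bound of [CZY26] can be strengthened in the same way.

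The natural setting is the set $\mathbf{DS}^r_{d_1,d_2}$ of *doubly stochastic* channels of Kraus rank at most $r$, namely those with $\mathcal E(I/d_1)=I/d_2$. This condition holds exactly when the *reverse*
$$\mathcal E^\sharp=(d_2/d_1)\,\mathcal E^\dagger$$
is a channel. For a unitary channel, the reverse is the inverse. A *two-way query* is a query to either $\mathcal E$ or $\mathcal E^\sharp$.

The hard instances of [CZY26] perturb an isometry in directions orthogonal to its image. Against two-way queries, a perturbation should be orthogonal for both dilations at once. The room available for such perturbations turns out to depend on the arithmetic of $d_1$ and $d_2$.

### 1.1 Main results

Throughout, $r\ge2$, $d=\max\{d_1,d_2\}$, $g=\gcd(d_1,d_2)$, and
$$\kappa=rd_1d_2-d_1^2-d_2^2+g^2 .$$
It is known that $\mathbf{DS}^r_{d_1,d_2}$ is nonempty exactly when $\kappa\ge0$ (Fact 6.1). Call $(d_1,d_2)$ *admissible* if $\kappa\ge0$, $1/r<d_1/d_2<r$, and $d$ exceeds a suitable constant depending only on $r$. The condition on the ratio excludes only the cases where $\mathcal E$ or $\mathcal E^\sharp$ is in the boundary regime.

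A subscript $r$ means that a constant depends only on $r$. Algorithms must succeed with probability at least $2/3$.

**Theorem 1.1 (Two-way tomography, Theorems 4.2 and 5.1 restated).** *If $\kappa\ge0$ and $0<\varepsilon<1$, tomography of $\mathbf{DS}^r_{d_1,d_2}$ can be done with*
$$O_r\!\left(\frac{\kappa+1}{\varepsilon^2}+\frac{d^6}{\varepsilon}\right)$$
*two-way queries. If $(d_1,d_2)$ is admissible and $\varepsilon\le\varepsilon_0(d_1,d_2,r)$, the optimal number is $\Theta_r((\kappa+1)/\varepsilon^2)$.*

The saving is due to the reverse queries. The promise alone saves at most a factor depending on $r$.

**Theorem 1.2 (Forward tomography, Theorem 4.3 restated).** *If $(d_1,d_2)$ is admissible and $\varepsilon\le\varepsilon_0(r)$, tomography of $\mathbf{DS}^r_{d_1,d_2}$ requires $\Omega_r(d_1d_2/\varepsilon^2)$ forward queries, even to a Stinespring dilation.*

We also consider *two-way dilation queries*. These return the environment in both directions, with the same labelling of Kraus operators (Section 2.3). For equal dimensions, even these do not help.

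**Theorem 1.3 (Equal dimensions, Theorem 4.1 restated).** *Let $2\le r\le d^2$, and let $\varepsilon$ be below a universal constant. Tomography of $\mathbf{DS}^r_{d,d}$ requires $\Omega(rd^2/\varepsilon^2)$ two-way dilation queries, with a universal implied constant.*

This strengthens the equal-dimension case of [CZY26]: the class of channels is smaller and the oracle is stronger. The next corollary shows that the same strengthening fails if the output has one more dimension.

**Corollary 1.4 (Kraus rank two).** *For large $d$ and $\varepsilon\le\varepsilon_0(d)$, two-way tomography takes $\Theta(d^2/\varepsilon^2)$ queries for $\mathbf{DS}^2_{d,d}$ and $\Theta(1/\varepsilon^2)$ queries for $\mathbf{DS}^2_{d,d+1}$. With forward queries, both take $\Theta(d^2/\varepsilon^2)$.*

Both classes satisfy $rd_2\ge2d_1$. For $r=3$, one has $\kappa=0$ at the Fibonacci pairs $(3,8),(8,21),(21,55),\dots$. At such dimensions, two-way dilation queries restore Heisenberg scaling away from the boundary.

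**Theorem 1.5 (Two-way dilation queries, Theorems 4.2, 5.1 and 5.2 restated).** *If $\kappa=0$ and $0<\varepsilon<1$, then $O_r(d^6/\varepsilon)$ two-way dilation queries suffice. If $\kappa>0$, $(d_1,d_2)$ is admissible and $\varepsilon\le\varepsilon_0(d_1,d_2,r)$, the optimal number is $\Theta_r(\kappa/\varepsilon^2)$.*

| Queries | $\kappa=0$ | $\kappa>0$ |
|---|---|---|
| Forward | $\Theta_r(d_1d_2/\varepsilon^2)$ | $\Theta_r(d_1d_2/\varepsilon^2)$ |
| Two-way | $\Theta_r(1/\varepsilon^2)$ | $\Theta_r(\kappa/\varepsilon^2)$ |
| Two-way dilation | $O_r(d^6/\varepsilon)$ | $\Theta_r(\kappa/\varepsilon^2)$ |

*Table 1: Tomography of $\mathbf{DS}^r_{d_1,d_2}$ for admissible dimensions and sufficiently small $\varepsilon$. The upper bound in the first row is from [MB25, CYZ25]. All other bounds are proved here.*

### 1.2 Related work

For equal dimensions, Chiribella and Liu [CL22] identified the doubly stochastic channels as those usable in both time directions. The closest precedent for our speedup is due to Agrawal, Halder and Sen De [AHS26]. They showed that the quantum time flip activates Heisenberg scaling in certain noisy metrology problems. Our results concern learning the whole channel, and our algorithms never superpose the two directions.

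The algorithms build on several earlier ideas.

- Signals outside the Kraus span can be estimated with Heisenberg scaling [ZJ21]. Lemma 5.5 is a version of this principle.
- Chen and Oufkir [CO26] separate errors inside and outside the image of a dilation.
- Lemma 5.4 follows the reduction from mixed-state to pure-state tomography [TWZ25, PSTW25], applied to channels in [MB25].
- Repeatedly halving the error is the strategy of [HKOT23].

Theorem 3.1 is a counterpart of the hardness theorem of [CZY26] for holomorphic families. Its proof ends with the dimension count familiar from [FGGS99]. Detecting a perturbation in an off-diagonal block of the Choi operator follows [OG26, CO26].

The form $d_1^2+d_2^2-rd_1d_2$ is the Tits form of the Kronecker quiver. We take existence results from [DM21, BRV18]. Passing to the complement of an isometry is the classical reflection, or castling, operation [BGP73, SK77]. Our main step, Lemma 5.3, shows that its linearization controls the operator norm. This reduces the classical part of tomography to a space of dimension $O_r(\kappa+1)$.

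### 1.3 Discussion

Outside the equal-dimension case, we do not determine the dependence on $r$. The threshold $\varepsilon_0(d_1,d_2,r)$ is not explicit, the exponent in $d^6/\varepsilon$ is not optimized, and we make no claim about running time. It remains open whether the two-way complexity is $\Theta_r(d^2/\varepsilon+(\kappa+1)/\varepsilon^2)$ for admissible dimensions and all $\varepsilon$ below a constant.

## 2 Preliminaries

### 2.1 Notation

Constants $C,c$ are universal, constants $C_r,c_r$ depend only on $r$, and both may change between occurrences. We write $\sqsubseteq$ for the Löwner order, $\|\cdot\|$ for the operator norm, $\overline{\operatorname{tr}}$ for the normalized trace, and $|X\rangle\!\rangle$ for the vectorization of $X$.

A *tuple of shape $(p,q)$* is a list $X=(X_1,\dots,X_r)$ of $q\times p$ matrices. We identify it with the operator
$$\sum_i|i\rangle\otimes X_i:\ \mathbb C^p\to\mathbb C^r_{\rm anc}\otimes\mathbb C^q_{\rm out}.$$
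For an ancilla operator $w$ and an output operator $H$, we abbreviate $(w\otimes I)X$ by $wX$ and $(I\otimes H)X$ by $HX$.

We regard tuples as a real vector space. For a state $\rho$, put
$$\langle X,Y\rangle_\rho=\operatorname{Re}\operatorname{tr}(\rho X^\dagger Y),\qquad |X|_\rho^2=\langle X,X\rangle_\rho\le\|X\|^2 .$$
We omit the subscript when $\rho=I/p$. The standard Gaussian tuples for these inner products are denoted $G_\rho$ and $G$.

The reverse of $X$ is $X^\sharp=\sqrt{q/p}\,(X_1^\dagger,\dots,X_r^\dagger)$, which has shape $(q,p)$. The map $\sharp$ is a real-linear involution preserving $|\cdot|$. When $q\le rp$,
$$\|X^\sharp\|^2=\frac qp\,\|\operatorname{tr}_{\rm anc}XX^\dagger\|\le r^2\|X\|^2. \tag{1}$$

### 2.2 Doubly stochastic channels

Write $\mathcal E_X(\cdot)=\sum_iX_i(\cdot)X_i^\dagger$. A tuple $K$ is *balanced* if $K$ and $K^\sharp$ are both isometries. The Kraus tuples of channels in $\mathbf{DS}^r_{p,q}$ are exactly the balanced tuples, and $\mathcal E_K^\sharp=\mathcal E_{K^\sharp}$. Two Kraus tuples of the same channel differ by an ancilla unitary.

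For isometries $K,L$ we have $\|\mathcal E_K-\mathcal E_L\|_\diamond\le2\|K-L\|$. For a fixed isometry $K$, set $\dot{\mathcal E}_X(\cdot)=\sum_i\big(X_i(\cdot)K_i^\dagger+K_i(\cdot)X_i^\dagger\big)$. Then
$$\|\dot{\mathcal E}_X\|_\diamond\le2\|X\|,\qquad\|\mathcal E_{K+X}-\mathcal E_K-\dot{\mathcal E}_X\|_\diamond\le\|X\|^2. \tag{2}$$
The map $X\mapsto\dot{\mathcal E}_X$ vanishes on $\mathcal G_K=\{iwK:w=w^\dagger\}$. We write $X^\perp$ for the component of $X$ orthogonal to $\mathcal G_K$.

Let $K$ be balanced of shape $(p,q)$. Its *ancilla marginal* and *overlap map* are
$$\sigma_K=\frac1p\operatorname{tr}_{\rm out}KK^\dagger,\qquad \mathsf J_K(X)=\big(K^\dagger X,\ (K^\sharp)^\dagger X^\sharp\big).$$
Note that $\sigma_{K^\sharp}=\sigma_K^{\rm T}$. The map $\Psi_K=(q/p)\mathcal E_K$ is unital and completely positive, so it contracts the operator norm. Call $K$ *irreducible* if the only Hermitian solutions of $H_BK=KH_A$ are scalars.

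If $p'=rq-p>0$, choose an isometry $K'$ of shape $(p',q)$ with
$$KK^\dagger+K'K'^\dagger=I. \tag{3}$$
Taking the two partial traces of (3) shows that $K'$ is balanced and that
$$p\,\sigma_K+p'\sigma_{K'}=qI. \tag{4}$$
In particular $p'\ge q/r$. The *reflection* of $K$ is $K^+=(K')^\sharp$, of shape $(q,p')$. Reflection preserves $g$ and $\kappa$.

Finally, we record that
$$\kappa>0\ \Longrightarrow\ \begin{cases}d_1=d_2,&r=2,\\ \kappa\ge2g^2,&r\ge3.\end{cases} \tag{5}$$
For $r=2$, we have $\kappa=g^2-(d_1-d_2)^2$, and $g$ divides $d_1-d_2$. For $r\ge3$, the number $\kappa$ is a multiple of $g^2$, and $\kappa\ne g^2$ because $t^2-rt+1$ has no rational root.

### 2.3 Query models

Algorithms may be adaptive and may use arbitrary quantum memory. In the dilation models, an unknown Kraus tuple $L$ of $\mathcal E$ is fixed in advance. A query applies the isometry channel of $L$ or, in the two-way model, that of $L^\sharp$. The goal is still to estimate $\mathcal E$.

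One query to the isometry $L\oplus L^\sharp$ simulates one query in any of our models. An ordinary two-way query can also be simulated by $L\oplus WL^\sharp$, for any ancilla unitary $W$.

A tomography algorithm discriminates any finite set of channels with pairwise distances greater than $2\varepsilon$. All our lower bounds use this reduction.

## 3 Hardness of discriminating isometries

### 3.1 Hard instance

Let $\mathcal N\subset\mathbb R^m$ be finite. Let $F$ be a matrix-valued holomorphic function on an open subset of $\mathbb C^m$ containing $\{z\theta:\theta\in\mathcal N,\ |z|\le2\}$. Call $(F,\mathcal N)$ *$\gamma$-hard* if, for every $\theta\in\mathcal N$, the matrix $F(\theta)$ is an isometry and
$$\|F(z\theta)\|^2\le1+\gamma\qquad\text{for all complex }|z|\le2 .$$
In our instances, a perturbation of size $\eta$ is orthogonal to the image of $F(0)$ at first order, which gives $\gamma=O_r(\eta^2)$.

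### 3.2 Hardness of the discrimination problem

**Theorem 3.1.** *Let $(F,\mathcal N)$ be $\gamma$-hard, with $|\mathcal N|\ge4$. If $n$ queries to $F(\theta)$ identify a uniformly random $\theta\in\mathcal N$ with probability at least $2/3$, then*
$$n\gamma+4\ge\frac{\ln^2(|\mathcal N|/4)}{4m}.$$

*Proof.* Purify the algorithm. Its final state $\psi(\theta)$ is produced by fixed isometries interleaved with $n$ factors $F(\theta)\otimes I$. Thus $\psi$ is holomorphic, and $\|\psi(z\theta)\|\le e^{n\gamma/2}$ for $|z|\le2$.

Let $\psi_j$ be the homogeneous part of degree $j$ in its Taylor series at $0$. Cauchy's estimate in $z$ gives $\|\psi_j(\theta)\|\le2^{-j}e^{n\gamma/2}$. For $t=\lceil n\gamma\rceil+3$, the terms with $j>t$ therefore have total norm at most $1/8$.

Let $P$ project onto the span of the coefficient vectors of $\psi_0,\dots,\psi_t$. Then $\operatorname{tr}P\le\binom{m+t}{t}$ and $\|(I-P)\psi(\theta)\|\le1/8$. For the final POVM $\{M_\theta\}$,
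$$\|M_\theta^{1/2}\psi(\theta)\|^2\le2\operatorname{tr}(M_\theta P)+\tfrac1{32}.$$
Averaging over $\theta$ gives $|\mathcal N|\le4\binom{m+t}t$. Since $\ln(1+x)\le\sqrt x$,
$$\ln\binom{m+t}{t}\le m\ln(1+t/m)+t\ln(1+m/t)\le2\sqrt{mt}.$$
The claim follows from $t\le n\gamma+4$. ∎

**Lemma 3.2.** *Discriminating two isometries $F,F'$ requires $\Omega(1/\|I-F^\dagger F'\|)$ queries.*

*Proof.* The inner product of the two purified states starts at $1$. Each query changes it by at most $\|I-F^\dagger F'\|$. Its final modulus must be at most $\sqrt8/3$. ∎

## 4 Instantiation

### 4.1 Equal dimensions

**Theorem 4.1.** *For $2\le r\le d^2$ and $\varepsilon\le c$, tomography of $\mathbf{DS}^r_{d,d}$ requires $\Omega(rd^2/\varepsilon^2)$ two-way dilation queries.*

*Proof.* Put $h=\lfloor d/2\rfloor$, $h'=d-h$, $s=\min\{r-1,h^2\}$ and $m=sh^2$. Then $m\ge crd^2$.

Suppose first that $m$ is below a universal constant. Let $Z=\operatorname{diag}(-1,1,\dots,1)$, and consider the two tuples $(\sqrt{1/2\pm\varepsilon}\,I,\sqrt{1/2\mp\varepsilon}\,Z)$, padded with zeros. Each equals its own reverse. Their channels are at distance $4\varepsilon$, and their overlap is $\sqrt{1-4\varepsilon^2}\,I$. Lemma 3.2 gives the claim.

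Now let $m$ be large. Read the columns of $\theta\in\mathbb R^{h^2\times s}$ as the coordinates of Hermitian $h\times h$ matrices $X_1,\dots,X_s$ in a Frobenius-orthonormal basis. Put $S=\sum_iX_i^2$. Choose pairwise orthogonal unitaries $U_1,\dots,U_s$ on $\mathbb C^{h'}$, and define $K(\theta)$ by
$$K_0=\sqrt{I-S}\oplus0,\qquad K_i=X_i\oplus\frac{U_i}{\sqrt s}\quad(1\le i\le s).$$
This tuple is balanced when $\|S\|\le\eta^2\le1/16$. Its reverse is given by the same formula with $U_i^\dagger$ in place of $U_i$.

Both formulas extend holomorphically to the complex $\theta$ with $\|S\|<1$. For $|z|\le2$, both satisfy
$$K(z\theta)^\dagger K(z\theta)=\big(|I-z^2S|+|z|^2S\big)\oplus I\sqsubseteq(1+8\eta^2)I,$$
where $|I-z^2S|$ is the matrix absolute value. Their direct sum is thus $8\eta^2$-hard on any finite set of such $\theta$.

One off-diagonal block of the Choi operator is $s^{-1/2}\sum_i|X_i\rangle\!\rangle\langle\!\langle U_i|$. Hence
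$$\|\mathcal E_{K(\theta)}-\mathcal E_{K(\theta')}\|_\diamond\ge\frac1d\sqrt{\frac{h'}s}\,\|\theta-\theta'\|_1. \tag{6}$$

To find a packing, take $\theta$ standard Gaussian. The stack of the $X_i$ is then a sum of two $sh\times h$ complex Gaussian matrices, so $\mathbb E\|S\|^{1/2}\le C\sqrt{sh}$ by Fact 6.2. Also, $\|\theta\|_F^2\le\|\theta\|_1\|\theta\|$ and Cauchy–Schwarz give
$$\mathbb E\|\theta\|_1\ge\frac{(\mathbb E\|\theta\|_F)^2}{\mathbb E\|\theta\|}\ge csh .$$
Apply Fact 6.3 to the norm $\|\theta\|_1/\sqrt s$ and rescale by $c\eta/\sqrt{sh}$. We obtain at least $\frac12e^{cm}$ points with $\|S\|\le\eta^2$ and pairwise trace norm distance at least $c\eta\sqrt{sh}$.

By (6), their channels are $c\eta$-separated. Take $\eta=C\varepsilon$ and apply Theorem 3.1. ∎

### 4.2 General dimensions

**Theorem 4.2.** *Let $(d_1,d_2)$ be admissible and $\varepsilon\le\varepsilon_0(d_1,d_2,r)$. Tomography of $\mathbf{DS}^r_{d_1,d_2}$ requires $\Omega_r((\kappa+1)/\varepsilon^2)$ two-way queries, and $\Omega_r(\kappa/\varepsilon^2)$ two-way dilation queries.*

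*Proof.* In this proof, constants in unsubscripted $O(\cdot)$ terms may depend on the chosen tuple $K$. They affect only $\varepsilon_0$.

*A family of balanced tuples.* Let $K$ be irreducible. By Lemma 4.5, $\mathsf J_K$ has a real-linear right inverse $\mathsf R$ on the Hermitian pairs with equal normalized traces. For any $X$, the pair $Q(X)=(X^\dagger X,(X^\sharp)^\dagger X^\sharp)$ is of this kind.

For small $\theta\in\ker\mathsf J_K$, the analytic implicit function theorem solves
$$X=\theta-\tfrac12\mathsf R\,Q(X)$$
by a real-analytic function $X(\theta)=\theta+O(\|\theta\|^2)$. It satisfies $\mathsf J_K(X)=-\frac12Q(X)$, so $K+X$ is balanced.

Let $F(\theta)=(K+X)\oplus(K+X)^\sharp$, with homogeneous Taylor terms $F_0,F_1,F_2,\dots$. Then
$$F_0^\dagger F_1=0,\qquad F_0^\dagger F_2=-\tfrac12F_1^\dagger F_1,\qquad\|F_1\|\le r\|\theta\|. \tag{7}$$
For $|z|\le2$, the holomorphic extension of $F$ therefore satisfies
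$$F(z\theta)^\dagger F(z\theta)=I+(|z|^2-\operatorname{Re}z^2)F_1^\dagger F_1+O(\|\theta\|^3). \tag{8}$$

Fix a sufficiently large $\kappa_0\ge2r^2$ depending only on $r$.

*Case 1: $\kappa>\kappa_0$.* If $r=2$, use (5) and Theorem 4.1. Otherwise take $K$ from Lemma 4.6. By counting dimensions and (5), the space $\ker\mathsf J_K\cap\mathcal G_K^\perp$ has real dimension
$$m\ge2(\kappa-g^2)-r^2\ge\kappa/2 .$$
By volume comparison, its operator norm ball of radius $\eta$ contains $2^m$ points at pairwise distance at least $\eta/2$. By (2) and Lemma 4.4, their channels are separated by $\eta/(12r)-O(\eta^2)$.

For $\eta=25r\varepsilon$ and small $\varepsilon$, this exceeds $2\varepsilon$. By (8), the family is $9r^2\eta^2$-hard. Theorem 3.1 gives both claims.

*Case 2: $\kappa\le\kappa_0$.* Take $K$ of shape $(d_1/g,d_2/g)$ from Lemma 4.7. We construct pairs of this shape. Tensoring them with $I_g$ changes neither their diamond distance nor the bound in Lemma 3.2.

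Suppose $K^\dagger X=0$, and write $X^\perp=X-ivK$ with $v$ Hermitian. Lemma 4.7 gives $\|v\|\le2r^2\|K^\dagger vK\|\le2r^2\|X^\perp\|$. With Lemma 4.4, this yields
$$K^\dagger X=0\quad\Longrightarrow\quad\|\dot{\mathcal E}_X\|_\diamond\ge c_r\|X\|. \tag{9}$$

If $\kappa>0$, then $r\ge3$, since otherwise (5) would give $\kappa=d^2>\kappa_0$. Counting dimensions and using (5) again, $\ker\mathsf J_K\neq0$. Choose $\theta$ in this kernel with $\|\theta\|=C_r\varepsilon$. By (9), the channels of $K$ and $K+X(\theta)$ are more than $2\varepsilon$ apart. By (7), $\|I-F(0)^\dagger F(\theta)\|\le C_r\varepsilon^2$ for small $\varepsilon$. Lemma 3.2 gives both claims.

If $\kappa=0$, we need only treat ordinary two-way queries. Choose a nonzero Hermitian $w$ with $\operatorname{tr}((K^\sharp)^\dagger wK^\sharp)=0$. Lemma 4.5 provides $X=i(KH_A-H_BK)$ such that
$$\mathsf J_K(X)=\big(0,\,-i(K^\sharp)^\dagger wK^\sharp\big).$$
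By Lemma 4.7 and (1), $\|w\|\le2r^3\|X\|$. In particular $X\ne0$, and we rescale so that $\|X\|=1$. Define
$$K(t)=e^{-itH_B}Ke^{itH_A},\qquad F(t)=K(t)\oplus e^{itw}K(t)^\sharp .$$
The tuple $K(t)$ is balanced, and $F(t)$ simulates a two-way query to its channel.

The derivative of $F$ at $0$ is $F_1=X\oplus(X^\sharp+iwK^\sharp)$. It satisfies $F(0)^\dagger F_1=0$ and $\|F_1\|\le C_r$. Since each $F(t)$ is an isometry, it follows that
$$F(-t)^\dagger F(t)=I-2t^2F_1^\dagger F_1+O(t^3).$$
For $t=C_r\varepsilon$, the channels of $K(\pm t)$ are more than $2\varepsilon$ apart by (9). Lemma 3.2 gives $\Omega_r(1/\varepsilon^2)$. ∎

**Theorem 4.3.** *Let $(d_1,d_2)$ be admissible and $\varepsilon\le c_r$. Tomography of $\mathbf{DS}^r_{d_1,d_2}$ requires $\Omega_r(d_1d_2/\varepsilon^2)$ forward queries, even to a dilation.*

*Proof.* Theorem 4.1 covers $r=2$ with $\kappa>0$. In all other cases, Lemma 4.6, or Lemma 4.7 tensored with $I_g$, gives a balanced $K$ of shape $(d_1,d_2)$ with $\sigma_K\sqsupseteq I/(2r)$.

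For Hermitian $H$ on the output, put
$$F(H)=e^{iH}Ke^{-iK^\dagger HK},\qquad X_H=iK'K'^\dagger HK .$$
The tuple $F(H)$ is balanced. For $\|H\|\le\eta\le1$ and $|z|\le2$, we have $\|F(zH)-K-zX_H\|\le C\eta^2$. Since $K^\dagger X_H=0$, the family is $C\eta^2$-hard.

The map $H\mapsto X_H$ is a contraction from the norm $(\overline{\operatorname{tr}}H^2)^{1/2}$ to $|\cdot|$. Take $H$ standard Gaussian for the first norm. Then $\mathbb E\|H\|\le Cd_2$ and $\mathbb E[HKK^\dagger H]=d_1d_2\,\sigma_K\otimes I$. Using $rd_2-d_1\ge d_2/r$, we get
$$\mathbb E|X_H|^2=d_2(rd_2-d_1)\operatorname{tr}(\sigma_K\sigma_{K'})\ge\frac{d_2^2}{2r^2}.$$
Projecting away $\mathcal G_K$ lowers this by at most $r^2$, and $|X_H^\perp|$ has variance at most $1$. So $\mathbb E|X_H^\perp|\ge d_2/(2r)$ for large $d$.

Fact 6.3 and rescaling give at least $\frac12e^{c_rd_2^2}$ matrices with $\|H\|\le\eta$ and pairwise $|X_{H-H'}^\perp|\ge c_r\eta$. By (2) and Lemma 4.4, their channels are separated by $c_r\eta-C\eta^2$. Take $\eta=C_r\varepsilon$ and apply Theorem 3.1 with $m=d_2^2$. ∎

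### 4.3 Technical lemmas

**Lemma 4.4.** *If $K$ is balanced of shape $(p,q)$ and $\sigma_K\sqsupseteq I/(2r)$, then $\|\dot{\mathcal E}_X\|_\diamond\ge\|X^\perp\|/(6r)$.*

*Proof.* We may assume $X=X^\perp$. Take a unit vector $v$ with $\|Xv\|=\|X\|$, and let $\rho=\frac12(vv^\dagger+I/p)$. Choose a Hermitian $w$ minimizing $|Y|_\rho$, where $Y=X-iwK$. Since $X$ is orthogonal to $iwK$,
$$|Y|_\rho^2\ge\tfrac12(\|X\|-\|w\|)_+^2+\frac{\|w\|^2}{4r}\ge\frac{\|X\|^2}{16r}.$$

Let $A$ and $B$ be the matrices with columns $|K_i\sqrt\rho\rangle\!\rangle$ and $|Y_i\sqrt\rho\rangle\!\rangle$. Then $A^\dagger A\sqsupseteq I/(4r)$. The optimality of $w$ says that $A^\dagger B$ is Hermitian.

On the purification $|\sqrt\rho\rangle\!\rangle$, the map $\dot{\mathcal E}_X=\dot{\mathcal E}_Y$ has output $BA^\dagger+AB^\dagger$. Its squared Frobenius norm is
$$2\operatorname{tr}(A^\dagger AB^\dagger B)+2\operatorname{tr}\big((A^\dagger B)^2\big)\ge\frac{|Y|_\rho^2}{2r}\ge\frac{\|X\|^2}{32r^2}.$$
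The trace norm is at least the Frobenius norm. ∎

**Lemma 4.5.** *Let $K$ be irreducible and let $H_1,H_2$ be Hermitian. If $\overline{\operatorname{tr}}H_1=\overline{\operatorname{tr}}H_2$, then $(H_1,H_2)$ is in the range of $\mathsf J_K$. If $\overline{\operatorname{tr}}H_1=-\overline{\operatorname{tr}}H_2$, then $(iH_1,iH_2)=\mathsf J_K(i(KH_A-H_BK))$ for some Hermitian $H_A,H_B$.*

*Proof.* Give pairs of matrices the real inner product defined by normalized traces. Then
$$\mathsf J_K^*(\alpha,\beta)=K\alpha+\beta^\dagger K,\qquad \mathsf J_K\mathsf J_K^*(\alpha,\beta)=\big(\alpha+K^\dagger\beta^\dagger K,\ \beta+\Psi_K(\alpha^\dagger)\big).$$
The self-adjoint map $\mathsf J_K\mathsf J_K^*$ preserves the Hermitian pairs and the anti-Hermitian pairs. By irreducibility, its kernels on these spaces are spanned by $(I,-I)$ and $(iI,iI)$, respectively. Its ranges are their orthogonal complements. ∎

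**Lemma 4.6.** *If $r\ge3$ and $\kappa\ge r^2$, there is an irreducible balanced $K$ of shape $(d_1,d_2)$ with $\sigma_K\sqsupseteq I/(2r)$.*

*Proof.* Fact 6.1(c) gives a balanced $L$ with $\sigma_L=I/r$. By (5) and Fact 6.1(b), there are stable tuples $L_n\to L$. Let $M_n$ have minimal norm in the orbit of $L_n$. It is a positive multiple of a balanced tuple $K_n$.

The $M_n$ are bounded, so we may assume $M_n\to M$. The limit is a multiple of a balanced tuple, and every invariant polynomial agrees on $M$ and $L$. By Fact 6.1(a), $M$ and $L$ differ by input and output unitaries. Hence $\sigma_{K_n}\to I/r$.

Suppose $H_BK_n=K_nH_A$ with $H_A,H_B$ Hermitian. Their normalized traces are equal, so after subtracting a scalar both are traceless. They then generate a one-parameter subgroup of the stabilizer of $K_n$. This stabilizer is finite, so both vanish. Take $K=K_n$ for large $n$. ∎

**Lemma 4.7.** *Let $0\le\kappa\le\kappa_0$ and $1/r<d_1/d_2<r$, with $d$ large in terms of $r$ and $\kappa_0$. There is an irreducible balanced $K$ of shape $(d_1/g,d_2/g)$ such that $\sigma_K\sqsupseteq I/(2r)$ and, for every Hermitian $w$,*
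$$\|w\|\le2r^2\min\big\{\|K^\dagger wK\|,\ \|(K^\sharp)^\dagger wK^\sharp\|\big\}.$$

*Proof.* Take any balanced $K$ of this shape, which exists by Fact 6.1(b). If $H_BK=KH_A$, then corresponding spectral projections also intertwine $K$, so they have equal normalized traces. The dimensions are coprime, so these projections are trivial. Thus $K$ is irreducible.

The remaining claims are symmetric under $\sharp$. We may therefore assume that $K$ has shape $(n_0,n_1)$ with $n_0>n_1$. Equality is excluded because it would give $\kappa=(r-1)d^2$. Define $n_{j+2}=rn_{j+1}-n_j$. Then $n_2>0$, and
$$n_jn_{j+2}=n_{j+1}^2-b,\qquad\text{where } b=1-\kappa/g^2. \tag{10}$$
We first show that $n_3<n_2<n_1$ and $\sigma_K\sqsupseteq I/(2r)$.

- If $\kappa=0$, then (10) shows that the $n_j$ decrease strictly until they reach $0$. Repeated reflection thus ends at a unitary, whose ancilla marginal is $I/r$. Working backwards with (4) gives $\sigma_K=I/r$.
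- If $\kappa>0$, then $r\ge3$ and $g^2\le\kappa_0$ by (5). Hence $n_0,n_1,n_2$ are all large. Suppose $j\in\{0,1\}$ and $t=n_{j+1}/n_j<1$. Then $t^2-rt+1=b/n_j^2>-1/4$, which forces $t<1/2$. Now (10) gives $n_{j+2}<n_{j+1}$. Applying this for $j=0,1$ yields $n_3<n_2<n_1/2$. By (4), $\sigma_K\sqsupseteq\frac{n_1-n_2}{n_0}I\sqsupseteq I/(2r)$.

The image of $K$ has codimension $n_2<n_1$. It therefore meets $u\otimes\mathbb C^{n_1}$ nontrivially for every eigenvector $u$ of $w$. Hence $\|K^\dagger wK\|=\|w\|$. Since $n_3<n_2$, the same holds for $K^+$.

By (3), $K_iK_j^\dagger+K_i'K_j'^\dagger=\delta_{ij}I$. Consequently
$$(K^\sharp)^\dagger wK^\sharp=(K^+)^\dagger w'K^+,\qquad w'=\frac{n_1\operatorname{tr}(w)I-n_2w}{n_0}.$$
This operator has norm $\|w'\|$. Since $\operatorname{tr}w'=\operatorname{tr}w$, we obtain $\|w\|\le\frac{rn_1+n_0}{n_2}\|w'\|\le2r^2\|w'\|$. ∎

## 5 Upper bounds

### 5.1 Algorithms

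Given a rough estimate $K$, we estimate the overlap of the error with $K$ at Heisenberg scaling, in both directions. This is possible modulo the *Kraus span*
$$\mathcal S_K=\{K^\dagger wK:w=w^\dagger\}.$$
Only $O_r(\kappa+1)$ coordinates then remain to be estimated by sampling.

**Theorem 5.1.** *If $\kappa\ge0$ and $0<\varepsilon<1$, tomography of $\mathbf{DS}^r_{d_1,d_2}$ can be done with $O_r((\kappa+1)/\varepsilon^2+d^6/\varepsilon)$ two-way queries.*

*Proof.* For a sufficiently large $a$ depending only on $r$, set
$$M=\lceil ad^{7/2}/\varepsilon\rceil,\qquad N=\big\lceil a\big((\kappa+1)/\varepsilon^2+d^2M\big)\big\rceil,\qquad\delta=C_rd/\sqrt N .$$
The constants $C_r$ in this proof do not depend on $a$. Thus $Mr^2\delta^2$ can be made as small as needed.

*Step 1: a rough estimate.* Apply Lemma 5.4 with $\rho=I/d_1$. Let $K$ be a balanced tuple nearest to the result in operator norm. Some Kraus tuple of $\mathcal E$ is then within $\delta/2$ of $K$. Let $\Pi,\Gamma$ be the maps given by Lemma 5.3 for $K$.

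*Step 2: the overlaps.* Apply Lemma 5.5 to $(\mathcal E,K)$ with radius $\delta$, and to $(\mathcal E^\sharp,K^\sharp)$ with radius $r\delta$. Use failure probability $0.01$ for each, and call the results $Y,Y'$.

*Step 3: the remaining coordinates.* The real space $\mathcal W=\Gamma(i\mathcal S_K\times i\mathcal S_{K^\sharp})$ has dimension at most $2r^2$. Let $\rho$ be the average of $I/d_1$ and the state given by Fact 6.4 for $\mathcal W$. Let $P$ be the projection onto $\mathcal W$ that is orthogonal for $\langle\cdot,\cdot\rangle_\rho$. Then every tuple $U$ satisfies
$$\|PU\|\le2r|PU|_\rho\le2r\|U\|. \tag{11}$$
Apply Lemma 5.4 again, with this $\rho$ and the seminorm $\nu(U)=\|\Pi U\|+\|PU\|$, to obtain $Z$. Choose an ancilla unitary $W$ minimizing $\|WZ-K\|$.

*Step 4: reconstruction.* Compute
$$\widetilde X=WZ-K,\qquad X_0=\Pi\widetilde X+\Gamma(iY,iY'),\qquad\widehat X=X_0+P(\widetilde X-X_0).$$
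Output the channel of a balanced tuple nearest to $K+\widehat X$.

All calls succeed with probability at least $0.96$, and we assume that they do. Let $L$ be $W$ times the Kraus tuple that Lemma 5.4 provides in Step 3. Put $X=L-K$ and $e=\widetilde X-X=WZ-L$. The choice of $W$ and Step 1 give $\|X\|\le2\|e\|+\delta/2\le\delta$.

By Lemma 5.3 and (11), we have $\nu(L)\le C_rd^{3/2}$. The same statements and Fact 6.2 give $\mathbb E\nu(G_\rho)\le C_r\sqrt{\kappa+1}$. Lemma 5.4 therefore yields
$$\nu(e)\le C_r\left(\frac{d^{7/2}}N+\sqrt{\frac{\kappa+1}N}\right).$$
Lemmas 5.3 and 5.5 give
$$X=\Pi X+\Gamma(iY,iY')+U+f,\qquad U\in\mathcal W,\quad\|f\|\le C_rd^{7/2}/M .$$
The unknown term $U$ is annihilated by $I-P$. Hence
$$\widehat X-X=(I-P)(\Pi e-f)+Pe .$$
By (11), this has norm at most $(1+2r)(\nu(e)+\|f\|)$, which is at most $\varepsilon/4$ for large $a$. The output tuple is within $\varepsilon/2$ of $L$, so its channel is within $\varepsilon$ of $\mathcal E$.

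The number of queries is $2N+O(d^2M\log2d)$, which is within the stated bound. ∎

**Theorem 5.2.** *If $\kappa=0$ and $0<\varepsilon<1$, then $O_r(d^6/\varepsilon)$ two-way dilation queries suffice.*

*Proof.* Here $\Pi=0$ in Lemma 5.3. Suppose we know a balanced $K$ within $\delta$ of the queried tuple $L$, up to phase. Choose the phase of $L$ so that $\operatorname{tr}(K^\dagger L)\ge0$. Then $\|L-K\|\le3\delta$, and both entries of $\mathsf J_K(L-K)$ have real trace.

Regard $L$ and $L^\sharp$ as channels with a single Kraus operator, and apply Lemma 5.5 to each. The Kraus spans now consist of scalars. Taking traces shows that the unknown scalars have size $O(d^2/M)$. Therefore
$$\|L-K-\Gamma(iY,iY')\|\le C_rd^{7/2}/M .$$
With a suitable $M=O_r(d^{7/2}/\delta)$, we obtain a balanced tuple within $\delta/2$ of $L$. The hypothesis of Lemma 5.5 holds whenever $\delta\le\delta_0:=c_rd^{-7/2}$.

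To start, use Lemma 5.4 without its purification step, since copies of $|L\rangle\!\rangle/\sqrt{d_1}$ are available directly. Reaching error $\max\{\varepsilon/2,\delta_0\}$ costs $O_r(d^{11/2}/\varepsilon)$ queries.

Then halve the error until it is at most $\varepsilon/2$. Allow failure probability $2^{-j}/10$ in the $j$-th step from the end. That step costs $O_r(2^{-j}d^{11/2}(j+\log2d)/\varepsilon)$ queries, and these costs sum to $O_r(d^6/\varepsilon)$. ∎

### 5.2 Technical lemmas

**Lemma 5.3.** *For every balanced $K$ of shape $(d_1,d_2)$, there are real-linear maps $\Pi$ and $\Gamma$ such that, for all tuples $X$ and all pairs $(\alpha,\beta)$,*
$$X=\Pi X+\Gamma(\mathsf J_KX),\qquad\|\Gamma(\alpha,\beta)\|\le3rd^{3/2}(\|\alpha\|+\|\beta\|),\qquad\mathbb E\|\Pi G\|\le C_r\sqrt\kappa .$$

*Proof.* We first analyze one reflection. Let $K$ have shape $(p,q)$, with $p'=rq-p>0$. Define a real-linear map $\mathsf T$ from shape $(p,q)$ to shape $(q,p')$ by the first formula below. The second gives its adjoint.
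$$\mathsf TX=\sqrt{p'/p}\,\big(KX^\dagger K'\big)^\sharp,\qquad\mathsf T^*Y=\sqrt{p/p'}\,K'(Y^\sharp)^\dagger K .$$
Write $(\alpha,\beta)=\mathsf J_K(X)$. We claim that
$$\mathsf T^*\mathsf TX=X-K\alpha, \tag{12}$$
$$\|(\mathsf T^*Y)^\sharp\|\le\|Y^\sharp\|, \tag{13}$$
$$\mathsf J_{K^+}(\mathsf TX)=\Big(\sqrt{p/p'}\,\big(\beta^\dagger-\Psi_K(\alpha)\big),\ 0\Big). \tag{14}$$

For (12), substitution gives $\mathsf T^*\mathsf TX=K'K'^\dagger X$. In particular, $\mathsf T$ contracts $|\cdot|$.

For (13), put $B=(Y^\sharp)^\dagger K$. The square of the left side equals $\|\Psi_{K'}(BB^\dagger)\|$, which is at most $\|Y^\sharp\|^2$.

In (14), the second entry vanishes because $K'^\dagger K=0$. The first entry is
$$\frac q{\sqrt{pp'}}\operatorname{tr}_{\rm anc}(K'K'^\dagger XK^\dagger)=\sqrt{\frac p{p'}}\cdot\frac qp\operatorname{tr}_{\rm anc}(XK^\dagger-K\alpha K^\dagger),$$
as claimed.

We now iterate. Assume first that $d_1\ge d_2$. Put $n_0=d_1$, $n_1=d_2$, $n_{j+2}=rn_{j+1}-n_j$ and $K^{(0)}=K$. While $0<n_{j+2}<n_j$, let $K^{(j+1)}$ be the reflection of $K^{(j)}$, with associated map $\mathsf T_j$. The sums $n_j+n_{j+1}$ decrease strictly, so the process stops at some index $k$.

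Let $\mathsf S_j=\mathsf T_{j-1}\cdots\mathsf T_0$, with $\mathsf S_0$ the identity, and let $\alpha_j=(K^{(j)})^\dagger\mathsf S_jX$. Telescoping (12) gives
$$X=\mathsf S_k^*\mathsf S_kX+\sum_{j<k}\mathsf S_j^*\big(K^{(j)}\alpha_j\big). \tag{15}$$
By (14), each $\alpha_j$ is obtained from $(\alpha,\beta)=\mathsf J_K(X)$ by a real-linear recursion. This recursion makes sense for arbitrary pairs $(\alpha,\beta)$, and it gives
$$\|\alpha_j\|\le\sqrt{\frac{n_0n_1}{n_jn_{j+1}}}\,(\|\alpha\|+\|\beta\|). \tag{16}$$
There are two ways for the process to stop.

*If $n_{k+2}=0$,* then $K^{(k)}$ is unitary, so $\mathsf S_kX=K^{(k)}\alpha_k$. Set $\Pi=0$, and let $\Gamma$ be the sum in (15) extended to $j=k$.

*If $n_{k+2}\ge n_k$,* set $\Pi=\mathsf S_k^*\mathsf S_k$, and let $\Gamma$ be the sum in (15). The stopping condition says that $2n_k\le rn_{k+1}$. We also have $2n_{k+1}\le rn_k$. This follows from $n_1\le n_0$ if $k=0$, and from $n_{k+1}<n_{k-1}$ otherwise.

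Let $u\le v$ be the numbers $n_k,n_{k+1}$ in increasing order. If $r=2$, then $u=v$ and $\kappa=uv$. If $r\ge3$, then
$$\kappa\ge ruv-u^2-v^2\ge(r/2-1)uv .$$
In both cases $n_kn_{k+1}\le2\kappa$. By (13) and Fact 6.2,
$$\mathbb E\|(\Pi G)^\sharp\|\le\mathbb E\|(\mathsf S_kG)^\sharp\|\le C_r\sqrt{n_kn_{k+1}}\le C_r\sqrt\kappa .$$

It remains to bound $\Gamma$. We have $\|(K^{(j)}\alpha_j)^\sharp\|^2=\|\Psi_{K^{(j)}}(\alpha_j\alpha_j^\dagger)\|\le\|\alpha_j\|^2$. Moreover, $n_jn_{j+1}\ge n_j+n_{j+1}-1$, and the right sides are distinct positive integers below $2d$. So (13) and (16) give
$$\|\Gamma(\alpha,\beta)^\sharp\|\le d\sum_{l<2d}l^{-1/2}\,(\|\alpha\|+\|\beta\|)\le3d^{3/2}(\|\alpha\|+\|\beta\|).$$
Now use (1). If $d_1<d_2$, apply the construction to $K^\sharp$ and $X^\sharp$ and reverse the result. ∎

**Lemma 5.4.** *Let $\rho\sqsupseteq I/(2d_1)$ be a state, let $N\ge d^2$, and let $\nu$ be a real seminorm on tuples. With $N$ forward queries, one can produce a tuple $Z$ with the following property. With probability at least $0.99$, some Kraus tuple $L$ of $\mathcal E$ satisfies $\|Z-L\|\le C_rd/\sqrt N$ and, for all ancilla unitaries $W$,*
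$$\nu(WZ-WL)\le C_r\left(\frac{d^2}N\,\nu(WL)+\frac{\mathbb E\nu(G_\rho)}{\sqrt N}\right).$$

*Proof.* Apply $\mathcal E$ to $N$ copies of $|\sqrt\rho\rangle\!\rangle$. By Fact 6.5(a), we can convert the outputs into $N$ copies of $|L\sqrt\rho\rangle\!\rangle$, for a random Kraus tuple $L$. Measure them as in Fact 6.5(b), and write the outcome as $|Z\sqrt\rho\rangle\!\rangle$.

Put $D=rd_1d_2$. Up to a common phase on the right side,
$$Z=\sqrt{1-s}\,L+\sqrt s\,\Xi/|\Xi|_\rho .$$
Here $\mathbb Es\le D/N$, and given $L$, the tuple $\Xi$ is the projection of $G_\rho$ onto a subspace of real dimension $2D-2$. With probability at least $0.995$, we have $s\le CD/N$ and $|\Xi|_\rho^2\ge cD$. On this event, the coefficient of $L$ is within $CD/N$ of $1$, and the coefficient of $\Xi$ is at most $C/\sqrt N$.

Let $W_1,\dots,W_{2r^2}$ be the Weyl operators on $\mathbb C^r$ and their multiples by $i$. Every unitary is a real combination of these with coefficients in $[-1,1]$. By Fact 6.2,
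$$\mathbb E\max_W\nu(W\Xi)\le\sum_j\mathbb E\nu(W_j\Xi)\le2r^2\,\mathbb E\nu(G_\rho).$$
This maximum also covers the common phase. Since $|X|^2\le2|X|_\rho^2$ for every $X$, we likewise have $\mathbb E\|\Xi\|\le\sqrt2\,\mathbb E\|G\|\le C_rd$. Markov's inequality completes the proof. ∎

**Lemma 5.5.** *Let $K$ be a known isometry, viewed as a tuple with any number of entries, with input dimension $p\le d$. Suppose an unknown channel has a Kraus tuple within $\delta$ of $K$. Let $M$ be a positive integer with $M\delta^2\le c$. Using $O(d^2M\log(2d/\xi))$ queries, one can find a traceless Hermitian $Y$ such that, with probability at least $1-\xi$, every Kraus tuple $L$ of the channel within $\delta$ of $K$ satisfies*
$$\min_{s\in\mathcal S_K}\|K^\dagger(L-K)-i(Y+s)\|\le Cd^2/M .$$

*Proof.* Fix one such $L$. Let $h$ be Hermitian and orthogonal to $\mathcal S_K$, with $\|h\|_F=1$. It is traceless because $I\in\mathcal S_K$. Put $\rho_0=I/p$ and $\rho_1=(I+h)/p$.

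The vectors $\phi_b=|K\sqrt{\rho_b}\rangle\!\rangle$ have the same ancilla marginal. Hence a known unitary $U$, acting only on the output and the reference, maps $\phi_1$ to $\phi_0$.

Controlled on a bit $b$, one *round* prepares $|\sqrt{\rho_b}\rangle\!\rangle$, queries the channel, and applies $U^b$. The query itself is not controlled. Including the environment, the resulting vector has inner product
$$z_b=\operatorname{tr}(\rho_bK^\dagger L)$$
with $\phi_0$. We have $\operatorname{Re}z_b\ge1-\delta^2/2$ and $|z_b-1|\le\delta$. Therefore
$$\varphi:=\arg z_1-\arg z_0=\frac1p\operatorname{Im}\operatorname{tr}(hK^\dagger L)+O(\delta^2).$$

Prepare $M^{-1/2}\sum_{t=0}^{M-1}|t\rangle$ and run $M$ rounds on fresh registers, with $b=1$ in the first $t$ rounds. The final vector has overlap at least $1-M\delta^2/2$, in modulus, with
$$M^{-1/2}\sum_te^{it\varphi}|t\rangle\otimes\phi_0^{\otimes M}.$$
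For small $c$, a Fourier measurement thus estimates $\varphi$ within $C/M$ with probability at least $0.8$. This estimates $\operatorname{Im}\operatorname{tr}(hK^\dagger L)$ within $Cp/M$.

Do this for each $h$ in an orthonormal basis of the Hermitian matrices orthogonal to $\mathcal S_K$. Let $y_h$ be the median of $O(\log(2d/\xi))$ repetitions, and set $Y=\sum_hy_hh$. With probability at least $1-\xi$, the anti-Hermitian part of $K^\dagger(L-K)$ equals $iY$ modulo $i\mathcal S_K$, up to Frobenius error $Cp^2/M$. The Hermitian part is $-\frac12(L-K)^\dagger(L-K)$, whose norm is at most $\delta^2/2$.

Finally, let $WL$ be another Kraus tuple within $\delta$ of $K$. Then $\|K^\dagger(W-I)\|=\|WK-K\|\le2\delta$. Since $K^\dagger(W-I)K$ lies in the complex span of $\mathcal S_K$,
$$\big|\operatorname{tr}\big(hK^\dagger(WL-L)\big)\big|=\big|\operatorname{tr}\big(hK^\dagger(W-I)(L-K)\big)\big|\le2p\delta^2 .$$
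So the same estimates hold for $WL$. ∎

## 6 Auxiliary facts

Let $\mathrm{SL}_{d_1}(\mathbb C)\times\mathrm{SL}_{d_2}(\mathbb C)$ act on tuples through the input and the output. A nonzero tuple is *stable* if its orbit is closed and its stabilizer is finite.

**Fact 6.1.**

(a) *(Kempf–Ness [KN79].) A nonzero tuple has minimal norm in its orbit exactly when it is a multiple of a balanced tuple. An orbit is closed exactly when it contains a tuple of minimal norm. Such tuples in one orbit differ by $\mathrm{SU}_{d_1}\times\mathrm{SU}_{d_2}$. Invariant polynomials separate closed orbits (see [DM21, Theorem 2.11]).*

(b) *([DM21, Theorems 1.2 and 2.7], together with (a).) Balanced tuples exist exactly when $\kappa\ge0$. If $rd_1d_2>d_1^2+d_2^2$, almost every tuple is stable.*

(c) *([BRV18, Theorem 1.2].) For $r,d\ge2$, a balanced tuple with ancilla marginal $I/r$ exists exactly when*
$$\kappa-r^2+\gcd(r,d_1)^2+\gcd(r,d_2)^2-\gcd(r,d_1,d_2)^2\ge0 .$$

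**Fact 6.2 (Standard Gaussian bounds).** *An $a\times b$ real or complex standard Gaussian matrix has expected operator norm at most $C(\sqrt a+\sqrt b)$. If $G$ is a standard Gaussian vector and $\Xi$ is a centered Gaussian with covariance at most $\lambda^2I$, then $\mathbb E\nu(\Xi)\le\lambda\,\mathbb E\nu(G)$ for every seminorm $\nu$.*

**Fact 6.3.** *Let $\nu$ be a seminorm bounded by the Euclidean norm, with $\mathbb E\nu(G)\ge\mu>0$. Every set of standard Gaussian measure at least $1/2$ contains at least $\frac12e^{\mu^2/8}$ points at pairwise $\nu$-distance greater than $\mu/2$.*

*Proof.* By Gaussian concentration, $\{\nu\le\mu/2\}$ has measure at most $e^{-\mu^2/8}$. By Anderson's inequality, so does every translate. Choose the points greedily. ∎

**Fact 6.4 (After Kiefer and Wolfowitz [KW60]).** *For every real space $\mathcal W$ of tuples of dimension $m$, there is a state $\rho$ with $\|U\|^2\le m|U|_\rho^2$ for all $U\in\mathcal W$.*

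*Proof.* Choose $\rho$ to maximize the Gram determinant of a fixed basis. Let $U_1,\dots,U_m$ be orthonormal for this $\rho$. The first-order optimality condition gives $\sum_j|U_j|_{\rho'}^2\le m$ for every state $\rho'$. Take $\rho'$ pure and apply Cauchy–Schwarz. ∎

**Fact 6.5.**

(a) *([TWZ25]; see also [PSTW25].) There is a channel that maps $N$ copies of any state of rank at most $r$ to $N$ copies of one uniformly random purification with an $r$-dimensional ancilla.*

(b) *([Hay98].) There is a measurement on $N$ copies of a unit vector $\phi\in\mathbb C^D$ whose outcome is, up to phase, $\sqrt{1-s}\,\phi+\sqrt s\,\zeta$. Here $\zeta$ is a uniformly random unit vector orthogonal to $\phi$, and $\mathbb Es=(D-1)/(N+D)$.*

## References

- [AHS26] G. Agrawal, P. Halder, A. Sen De. Activation of Heisenberg scaling in noisy metrology precludes finite-query simulation of the quantum time-flip. arXiv:2609.01175.
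- [BGP73] I. N. Bernstein, I. M. Gelfand, V. A. Ponomarev. Coxeter functors and Gabriel's theorem. *Russian Math. Surveys*, 1973.
- [BRV18] J. Bryan, Z. Reichstein, M. Van Raamsdonk. Existence of locally maximally entangled quantum states via geometric invariant theory. arXiv:1708.01645.
- [CGO+26] K. Chen, F. Girardi, A. Oufkir, N. Yu, Z. Zhang. Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition. arXiv:2604.17369.
- [CL22] G. Chiribella, Z. Liu. Quantum operations with indefinite time direction. arXiv:2012.03859.
- [CO26] K. Chen, A. Oufkir. Quantum channel tomography: optimal bounds in the near-boundary regime. arXiv:2611.03639.
- [CYZ25] K. Chen, N. Yu, Z. Zhang. Quantum channel tomography and estimation by local test. arXiv:2512.13614.
- [CZY26] K. Chen, Z. Zhang, N. Yu. Optimal lower bound for quantum channel tomography in away-from-boundary regime. arXiv:2601.10683.
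- [DM21] H. Derksen, V. Makam. Maximum likelihood estimation for matrix normal models via quiver representations. arXiv:2007.10206.
- [FGGS99] E. Farhi, J. Goldstone, S. Gutmann, M. Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. *Phys. Rev. A*, 1999.
- [Hay98] M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. *J. Phys. A*, 1998.
- [HKOT23] J. Haah, R. Kothari, R. O'Donnell, E. Tang. Query-optimal estimation of unitary channels in diamond distance. *FOCS*, 2023.
- [HLY26] E. He, Z. Li, Y. Yang. Query-optimal unitary channel tomography in diamond distance with parallel access. arXiv:2609.38145.
- [KN79] G. Kempf, L. Ness. The length of vectors in representation spaces. *Lecture Notes in Math.* 732, 1979.
- [KW60] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- [MB25] A. A. Mele, L. Bittel. Optimal learning of quantum channels in diamond distance. Preprint, 2025.
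- [OG26] A. Oufkir, F. Girardi. Improved lower bounds for learning quantum channels in diamond distance. arXiv:2601.04180.
- [PSTW25] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.
- [SK77] M. Sato, T. Kimura. A classification of irreducible prehomogeneous vector spaces and their relative invariants. *Nagoya Math. J.*, 1977.
- [TWZ25] E. Tang, J. Wright, M. Zhandry. Conjugate queries can help. Preprint, 2025.
- [ZJ21] S. Zhou, L. Jiang. Asymptotic theory of quantum channel estimation. *PRX Quantum*, 2021.
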